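\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}

\title{A short proof of stability, low regret \& fairness\\
in matching markets with bandit learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
People who compete for partners must often find out, one match at a time,
which partners they want. Cen and Shah showed that a platform with access to
costs and transfers can offer such learners four guarantees at once:
stability, logarithmic optimal regret, fairness, and half of the best
possible social welfare. We give a short, self-contained proof of their
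theorem that keeps their transfers and their matchings. The proof looks at a
single edge, the heaviest one on which the current matching and the target
disagree. This edge shows both that the target is unique and that the agents
learn it quickly. A single tail bound then controls the number of mistakes
and the price of each, including errors in the transfers themselves, which
the original calculation leaves out.
\end{abstract}

\section{INTRODUCTION}

Consider a platform that pairs students with tutors every week. A student
learns whether a tutor is a good fit only by taking lessons, and a lesson
given to one student is denied to another. The platform would like no student
and tutor to be tempted to leave together. It would also like everyone to do
nearly as well as if all preferences had been known from the start.

\paragraph{Learning under competition.}
These goals can conflict. \citet{liu} showed that, when a platform repeatedly
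computes stable matchings from optimistic estimates, an agent's regret against
its best stable partner can grow linearly. \citet{cen} showed that payments
remove the conflict. If partners split their combined reported value evenly,
then stability is compatible with low regret, fairness, and high social
welfare.

\paragraph{Our focus.}
The proof of \citet{cen} uses eight lemmas and three algorithms. It obtains a
unique stable matching from the proposer-optimality theorem, by simulating two
versions of the Gale-Shapley algorithm with a greedy one. It obtains low
regret by passing to an auxiliary market without payments and running a bandit
analysis for each triple of agents. It then returns to the greedy algorithm
for social welfare. \emph{How much of this machinery does the theorem need?}

We show that two short lemmas and one tail bound suffice.
Section~\ref{sec:problem} recalls the model, and Section~\ref{sec:main} states
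the theorem along with the rules that achieve it. Section~\ref{sec:examples},
which the proof does not use, compares our statement with the original
through examples. The whole proof is in Appendices~\ref{app:prelim}
and~\ref{app:main}.

\section{RELATED WORK}

\paragraph{Matching markets with bandit learners.}
The problem goes back to \citet{das} and \citet{liu}. The model with costs and
transfers, Theorem~\ref{thm:main}, and the balanced transfer are due to
\citet{cen}, whose proof is the only earlier one that we know. Like them, we
follow \citet{liu} in blaming a wrong matching on an overrated pair that is
being sampled. \citet{jagadeesan} also blame individual pairs, in a model with
negotiable transfers and a different notion of regret.

\paragraph{Stable matching with shared payoffs.}
Markets in which partners receive equal payoffs are instances of the globally
ranked pairs studied by \citet{abraham}. It is well known that distinct
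weights give a unique stable matching, and the factor $\frac12$ for social
welfare appears in \citet{anshelevich}. We prove both facts directly. Taking
the extreme edge of a symmetric difference is borrowed from the textbook proof
that distinct weights give a unique minimum spanning tree.

\paragraph{Upper confidence bounds.}
Our count of mistakes follows \citet{auer}. Greedy selection with optimistic
estimates has been analyzed by \citet{kveton} for matroids and by \citet{lin}
for more general structures. Adding a fixed slack to a confidence radius, so
that tail bounds can be summed over all sample sizes, is standard
\citep[Chapter~8]{book}, and \citet{lattimore} uses random thresholds similar
to our $\tau$. Our contribution is to combine these ideas so that one exchange
gives both uniqueness and learning, and one random variable bounds both the
number and the size of the losses.

\section{PROBLEM STATEMENT}\label{sec:problem}

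We use the model of \citet{cen}, written in the language of graphs.

\subsection{Setup}

The set $\cA$ of agents consists of $N$ users and $L\le N$ providers. An
\emph{edge} is an unordered user-provider pair, and two edges \emph{meet} if
they share an agent. A \emph{matching} $M$ is a set of $L$ edges, no two of
which meet. We write $M(a)$ for the partner of $a$, or $\emptyset$ if there is
none. For each edge $ab$, agent $a$ has an unknown true preference
$\mu(a,b)\ge0$ for $b$. The model assumes that the weights
\[
\rho(ab)=\tfrac12\big(\mu(a,b)+\mu(b,a)\big)
\]
of different edges are different. Let $\Delta>0$ be the least value of
$|\rho(e)-\rho(f)|$ over distinct edges $e,f$ that meet. If there is only one
edge, let $\Delta=1$.

\paragraph{Bandit learners.}
If $a$ is matched to $b$ at step $t$, it observes a fresh reward $X_t(a,b)$
from a fixed $\sigma^2$-sub-Gaussian distribution with mean $\mu(a,b)$. The two
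ends of an edge $e$ start with the same positive number of such samples. They
therefore hold the same number $n_t(e)\ge1$ at the start of step $t$. With
$\hat\mu_t(a,b)$ the mean of $a$'s samples from $b$, agent $a$ reports
\[
\nu_t(a,b)=\hat\mu_t(a,b)+r\big(t,n_t(ab)\big),
\qquad
r(t,n)=\sqrt{2\sigma^2\alpha\log(t)/n},
\]
where $\alpha>2$ is fixed.

\paragraph{Costs and transfers.}
The platform announces a real-valued cost rule $\cC$ and a transfer rule $\cT$
with $\cT(a,b;\psi)=-\cT(b,a;\psi)$. Both may depend on the reported
preferences $\psi$. The payoff under $\psi$ and the observed payoff at step
$t$ are
\begin{align*}
V(a,b;\psi)&=\psi(a,b)-\cC(a,b;\psi)+\cT(a,b;\psi),\\
U_t(a,b)&=X_t(a,b)-\cC(a,b;\nu_t)+\cT(a,b;\nu_t).
\end{align*}
Both are $0$ when $b=\emptyset$. At each step $t=1,\dots,T$, the platform
chooses a matching $M_t$ from the reports $\nu_t$, before the rewards of that
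step are drawn.

\subsection{Desiderata}

\paragraph{(a) Stability.}
A matching $M$ is \emph{stable for $\psi$} if no edge $ab$ has both
$V(a,b;\psi)>V(a,M(a);\psi)$ and $V(b,a;\psi)>V(b,M(b);\psi)$. We require each
$M_t$ to be stable for $\nu_t$.

\paragraph{(b) Low regret.}
Among the matchings stable for $\mu$, let $\bar M^a_t$ give $a$ the highest
expected payoff at step $t$. The \emph{optimal regret} of $a$ is
\[
\bar R(a)=\sum_{t=1}^T\bbE\big[U_t(a,\bar M^a_t(a))-U_t(a,M_t(a))\big].
\]
The \emph{pessimal regret} uses the lowest expected payoff instead, and is at
most $\bar R(a)$. We require $\bar R(a)=O(\log T)$ for every agent, with the
market held fixed.

\paragraph{(c) Fairness.}
There must not be two agents $a,a'$ with $\bar R(a)=O(\log T)$ and
$\bar R(a')=\omega(\log T)$.

\paragraph{(d) High social welfare.}
Let $W_t(M)=\sum_{a\in\cA}V(a,M(a);\nu_t)$. Social welfare is
\emph{$\frac12$-high} if $W_t(M_t)>0$ and $W_t(M_t)\ge\frac12\max_M W_t(M)$ at
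every step.

\section{MAIN RESULT}\label{sec:main}

The platform computes $M_t$ with the Gale-Shapley (GS) algorithm
\citep{gale}. Unmatched providers propose to users in decreasing order of
payoff, breaking ties in a fixed way. A user accepts its first proposal and
afterwards switches only to a strictly better one. The algorithm stops when
all providers are matched.

\begin{theorem}[\citealp{cen}]\label{thm:main}
There are rules $\cC$ and $\cT$ with the following property. In every market
$(\cA,\mu)$, running the GS algorithm on $V(\cdot,\cdot\,;\nu_t)$ at each step
gives stability, low regret, fairness, and $\frac12$-high social welfare.
\end{theorem}

\paragraph{The rules.}
Let $w_\psi(ab)=\frac12(\psi(a,b)+\psi(b,a))$, so that $w_\mu=\rho$. Let
$s(\psi)=0$ if $w_\psi$ is positive on every edge, and let
$s(\psi)=1-\min_e w_\psi(e)$ otherwise. We prove the theorem with
\begin{equation}\label{eq:rules}
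\cT(a,b;\psi)=\tfrac12\big(\psi(b,a)-\psi(a,b)\big),
\qquad
\cC(a,b;\psi)=-s(\psi).
\end{equation}
The two ends of an edge then receive the same positive payoff:
\begin{equation}\label{eq:payoff}
V(a,b;\psi)=V(b,a;\psi)=w_\psi(ab)+s(\psi)>0 .
\end{equation}

The rule $\cT$ is the balanced transfer of \citet{cen}. They pair it with
$\cC=0$ and adopt the convention that every agent would rather be matched than
not. Whenever that convention holds, $s=0$ and our rules are theirs. Noisy
reports can violate it, and the subsidy $s$ then restores it, much as a
negative cost does in their pricing example. Since $s$ is the same on all
edges, it never changes the output of the GS algorithm.

\section{EXAMPLE SETTINGS}\label{sec:examples}

We now relate Theorem~\ref{thm:main} to the explicit bound of
\citet[Section~5.2]{cen} and explain our choice of rules.

\subsection{Balanced transfer with no cost}\label{sec:balanced}

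Suppose that $\rho>0$, as in \citet{cen}, and that the subsidy is dropped. The
matchings $M_t$ do not change, so stability and $\frac12$-high social welfare
still hold at every step at which their convention does. The regret guarantee
needs no such condition. We also give an explicit bound for the regret in true
weights,
\[
R^\rho(a)=\sum_{t=1}^T\bbE\big[\rho(aM^*(a))-\rho(aM_t(a))\big],
\]
where $M^*$ is the unique matching stable for $\mu$ and $\rho(a\emptyset)=0$.

\begin{proposition}\label{prop:explicit}
Suppose that $\rho>0$, $\cC=0$, and $\cT$ is the balanced transfer. Then every
agent $a$ has $\bar R(a)=O(\log T)$ and
\[
R^\rho(a)\le\rho(aM^*(a))
\left[1+NL\left(\frac{8\sigma^2\alpha\log T}{\Delta^2}
+\frac{4}{\alpha-2}\right)\right].
\]
\end{proposition}

If $N=1$, there is no regret. If $N\ge2$, the bracket is at most
$N^2L\big(8\sigma^2\alpha\log(T)/\Delta^2+\alpha/(\alpha-2)\big)$. We thus
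recover the bound of \citet{cen} for $R^\rho$, and save a factor $N$ in the
leading term.

They state their bound for $\bar R$, but their calculation identifies $\bar R$
with $R^\rho$. The two can differ, because the same noisy reports determine
both the match and the transfer. For example, take $T=1$, one initial sample
per edge, and
\[
\mu(u_1,p)=\mu(p,u_1)=2,\qquad \mu(u_2,p)=\mu(p,u_2)=1 .
\]
Let the reward of $u_2$ be $5$ with probability $\frac15$ and $0$ otherwise,
and let all other rewards be deterministic. Since $M^*$ leaves $u_2$ unmatched,
the explicit bound for $u_2$ is $0$. But when its initial sample is $5$, user
$u_2$ wins the match and pays $2$ for a reward of mean $1$. Hence
$\bar R(u_2)=\frac15$. The explicit constant therefore cannot be kept for
$\bar R$, although the rate $O(\log T)$ can.

\subsection{Negative reports}

Take one user and one provider with Gaussian rewards. If $\cC=0$, the
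transfers cancel and $W_1(M_1)=\nu_1(u,p)+\nu_1(p,u)$, which is negative with
positive probability. Some subsidy is therefore necessary if social welfare is
to be positive on every sample path.

\subsection{Costs that erase preferences}

Read literally, Theorem~\ref{thm:main} also has a degenerate witness. Fix a
matching $M_0$, let $v_0$ be $2$ on its edges and $1$ elsewhere, and set
$\cT=0$ and $\cC(a,b;\psi)=\psi(a,b)-v_0(ab)$. Then $V=v_0$ for all reports.
So $M_0$ is the only stable matching, welfare is maximal, and regret is zero.
This outcome has nothing to do with what the agents want, and we make no use
of it. Under \eqref{eq:rules}, the benchmark depends on $\mu$ and must be
learned.

\section{DISCUSSION}

\paragraph{Summary.}
We have proved the theorem of \citet{cen} without proposer optimality, a
greedy algorithm, or an auxiliary market. The proof allows tied and negative
reports, and it bounds regret in the payoffs that agents actually receive.

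\paragraph{Proof intuition.}
When partners receive equal payoffs, stability says that every edge meets a
chosen edge that is at least as heavy. Summing this statement gives the
welfare bound. Applying it to the heaviest edge on which $M_t$ and $M^*$
disagree produces a chosen edge that is overrated. True preferences overrate
nothing, so $M^*$ is unique. Accurate estimates overrate only rarely sampled
edges, and choosing an edge samples it, so mistakes are few. Finally, there is
a random time $\tau$ from which all estimates are accurate. There are
$O(\tau+\log T)$ mistakes, each costs $O(\tau)$, and the assumption $\alpha>2$
gives $\bbE\tau^2<\infty$.

\paragraph{Future work.}
We have not optimized the constant in our bound on $\bar R$. It would be
interesting to determine how large $\bar R-R^\rho$ can be, since this
difference measures what an agent loses by overpaying for the matches that it
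wins.

\begin{thebibliography}{99}

\bibitem[Abraham et~al.(2008)]{abraham}
D.~J. Abraham, A.~Levavi, D.~F. Manlove, and G.~O'Malley.
The stable roommates problem with globally ranked pairs.
\emph{Internet Mathematics}, 5(4):493--515, 2008.

\bibitem[Anshelevich et~al.(2013)]{anshelevich}
E.~Anshelevich, S.~Das, and Y.~Naamad.
Anarchy, stability, and utopia: creating better matchings.
\emph{Autonomous Agents and Multi-Agent Systems}, 26(1):120--140, 2013.

\bibitem[Auer et~al.(2002)]{auer}
P.~Auer, N.~Cesa-Bianchi, and P.~Fischer.
Finite-time analysis of the multiarmed bandit problem.
\emph{Machine Learning}, 47:235--256, 2002.

\bibitem[Cen and Shah(2022)]{cen}
S.~H. Cen and D.~Shah.
Regret, stability \& fairness in matching markets with bandit learners.
In \emph{AISTATS}, 2022. arXiv:2102.06246.

\bibitem[Das and Kamenica(2005)]{das}
S.~Das and E.~Kamenica.
Two-sided bandits and the dating market.
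In \emph{IJCAI}, 2005.

\bibitem[Gale and Shapley(1962)]{gale}
D.~Gale and L.~S. Shapley.
College admissions and the stability of marriage.
\emph{American Mathematical Monthly}, 69(1):9--15, 1962.

\bibitem[Jagadeesan et~al.(2021)]{jagadeesan}
M.~Jagadeesan, A.~Wei, Y.~Wang, M.~I. Jordan, and J.~Steinhardt.
Learning equilibria in matching markets from bandit feedback.
arXiv:2108.08843, 2021.

\bibitem[Kveton et~al.(2014)]{kveton}
B.~Kveton, Z.~Wen, A.~Ashkan, H.~Eydgahi, and B.~Eriksson.
Matroid bandits: fast combinatorial optimization with learning.
In \emph{UAI}, 2014.

\bibitem[Lattimore(2016)]{lattimore}
T.~Lattimore.
Regret analysis of the anytime optimally confident UCB algorithm.
arXiv:1603.08661, 2016.

\bibitem[Lattimore and Szepesv\'ari(2020)]{book}
T.~Lattimore and C.~Szepesv\'ari.
\emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Lin et~al.(2015)]{lin}
T.~Lin, J.~Li, and W.~Chen.
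Stochastic online greedy learning with semi-bandit feedbacks.
In \emph{NIPS}, 2015.

\bibitem[Liu et~al.(2020)]{liu}
L.~T. Liu, H.~Mania, and M.~I. Jordan.
Competing bandits in matching markets.
In \emph{AISTATS}, 2020. arXiv:1906.05363.

\end{thebibliography}

\appendix

\section{PRELIMINARY RESULTS}\label{app:prelim}

We use the rules \eqref{eq:rules}. Recall that the output of the GS algorithm
is stable, even with ties: if provider $p$ strictly prefers user $u$ to its
final partner, then $p$ proposed to $u$, so $u$ ends with a partner that it
likes at least as much as $p$. In particular, we may fix a matching $M^*$ that
is stable for $\mu$.

If $M$ is stable for $\psi$, then some end of each edge $e$ receives at least
$w_\psi(e)+s(\psi)$ under $M$. This amount is positive by \eqref{eq:payoff},
so that end is matched. Hence
\begin{equation}\label{eq:dominate}
\text{every edge $e$ meets an edge $f\in M$ with $w_\psi(f)\ge w_\psi(e)$,}
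\end{equation}
where $f=e$ is allowed.

\begin{lemma}\label{lem:exchange}
If $M\ne M^*$ is stable for $\psi$, then there are edges $e$ and $f$ with
\[
f\in M,\qquad \rho(e)\ge\rho(f)+\Delta,\qquad w_\psi(e)\le w_\psi(f).
\]
In particular, $M^*$ is the only matching stable for $\mu$.
\end{lemma}

\begin{proof}
Let $e$ maximize $\rho$ over the symmetric difference $M\triangle M^*$. It
belongs to exactly one of the two matchings. Any edge $f$ of the other
matching that meets $e$ also lies in $M\triangle M^*$, since no matching
contains both $e$ and $f$. Thus $\rho(e)\ge\rho(f)+\Delta$ for every such $f$.

If $e\in M$, this contradicts \eqref{eq:dominate} for $M^*$ and $\mu$. So
$e\in M^*$, and \eqref{eq:dominate} for $M$ and $\psi$ supplies the required
$f$. When $\psi=\mu$, the two inequalities in the statement contradict each
other, which gives uniqueness.
\end{proof}

Call step $t$ a \emph{mistake} if $M_t\ne M^*$, and let $K$ be the number of
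mistakes among the first $T$ steps. Call step $t$
\emph{$\varepsilon$-accurate} if
$|\hat\mu_t(a,b)-\mu(a,b)|\le\varepsilon+r(t,n_t(ab))$ for all $2NL$ ordered
pairs $(a,b)$ of agents on opposite sides.

\begin{lemma}\label{lem:count}
Let $0\le\varepsilon<\Delta/2$. At most
$8NL\sigma^2\alpha\log(T)/(\Delta-2\varepsilon)^2$ of the first $T$ steps are
$\varepsilon$-accurate mistakes.
\end{lemma}

\begin{proof}
At such a step $t$, apply Lemma~\ref{lem:exchange} to $M_t$ and $\nu_t$. By
accuracy,
\[
\rho(f)+\Delta-\varepsilon\le\rho(e)-\varepsilon
\le w_{\nu_t}(e)\le w_{\nu_t}(f)
\le\rho(f)+\varepsilon+2r(t,n_t(f)).
\]
Hence $1\le n_t(f)\le8\sigma^2\alpha\log(T)/(\Delta-2\varepsilon)^2$. Label the
step with $(f,n_t(f))$. Since $f\in M_t$, its sample count now increases, so
no label is used twice. There are $NL$ choices of $f$, and the bound follows.
\end{proof}

\section{PROOF OF MAIN RESULT (SECTION \ref{sec:main})}\label{app:main}

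\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each $M_t$ is stable, being an output of the GS algorithm.

\medskip\noindent\textbf{High social welfare.}
Let $y(a)=V(a,M_t(a);\nu_t)$. By \eqref{eq:payoff}, $y\ge0$ and
$W_t(M_t)=\sum_a y(a)>0$. By stability, the common payoff on any edge $up$ is
at most $\max\{y(u),y(p)\}$. So every matching $M$ satisfies
\[
W_t(M)\le\sum_{up\in M}2\big(y(u)+y(p)\big)\le2W_t(M_t).
\]

\medskip\noindent\textbf{Few mistakes.}
The process does not depend on $T$, so let it run forever. List the samples
that $a$ obtains from $b$ in order of arrival, continuing with fresh draws if
the list ends. Each matching is chosen before its rewards are drawn, so this
list is i.i.d. The mean $m_n(a,b)$ of its first $n$ entries therefore obeys the
sub-Gaussian tail bound \citep[Chapter~5]{book}
\begin{equation}\label{eq:tail}
\bbP\big(|m_n(a,b)-\mu(a,b)|>x\big)\le2\exp\big(-nx^2/(2\sigma^2)\big),
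\qquad x\ge0 .
\end{equation}
Let $\varepsilon=\Delta/4$, and let $\tau$ be the least positive integer such
that
\begin{equation}\label{eq:tau}
|m_n(a,b)-\mu(a,b)|\le\varepsilon+r(\tau,n)
\qquad\text{for all $(a,b)$ and all $n\ge1$,}
\end{equation}
with $\tau=\infty$ if there is none. A union bound, \eqref{eq:tail}, and
$(\varepsilon+r)^2\ge\varepsilon^2+r^2$ give, for every integer $t\ge1$,
\[
\bbP(\tau>t)\le4NL\,t^{-\alpha}\sum_{n\ge1}
\exp\big(-n\varepsilon^2/(2\sigma^2)\big)
\le\frac{8NL\sigma^2}{\varepsilon^2}\,t^{-\alpha}.
\]
Since $\alpha>2$, we have $\bbE\tau^2=\sum_{t\ge0}(2t+1)\bbP(\tau>t)<\infty$.
As $r$ increases with $t$, every step $t\ge\tau$ is $\varepsilon$-accurate.
Lemma~\ref{lem:count} now gives
\begin{equation}\label{eq:K}
K\le\tau+B\log T,\qquad B=32NL\sigma^2\alpha/\Delta^2 .
\end{equation}

\medskip\noindent\textbf{Low regret and fairness.}
The two ends of an edge add the same radius to their reports, so the radii
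cancel in the transfer. Given the history before step $t$, the expected value
of $U_t(a,b)$ is therefore
\[
G_t(a,b)=\mu(a,b)+\tfrac12\big(\hat\mu_t(b,a)-\hat\mu_t(a,b)\big)+s(\nu_t),
\qquad G_t(a,\emptyset)=0 .
\]
By \eqref{eq:tau}, every estimate $\hat\mu_t$, including those with $t<\tau$,
is within $h=\varepsilon+r(\tau,1)$ of its true value. So the first two terms
of $G_t(a,b)$ add up to within $h$ of $\rho(ab)$. Also $w_{\nu_t}\ge-h$, so
$0\le s(\nu_t)\le1+h$. Using $\tau\ge1$ and $\sqrt{\log\tau}\le\tau$, we get
\[
|G_t(a,b)|\le\max_e\rho(e)+1+2h\le c\,\tau,
\qquad
c=\max_e\rho(e)+1+2\varepsilon+2\sqrt{2\sigma^2\alpha}.
\]
By Lemma~\ref{lem:exchange}, both optimal and pessimal regret are measured
against $M^*$. The history determines $M_t$, so we may replace $U_t$ by $G_t$
in their definition. Only mistakes contribute, and \eqref{eq:K} gives
\begin{align*}
|\bar R(a)|
&=\Big|\bbE\sum_{t=1}^T\big(G_t(a,M^*(a))-G_t(a,M_t(a))\big)\Big|\\
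&\le2c\,\bbE[\tau K]
\le2c\big(\bbE\tau^2+B\,\bbE[\tau]\log T\big)=O(\log T).
\end{align*}
This holds for every agent, so fairness follows as well.
\end{proof}

\section{PROOF FOR BALANCED TRANSFER WITH NO COST (SECTION \ref{sec:balanced})}

\begin{proof}[Proof of Proposition~\ref{prop:explicit}]
Dropping the subsidy does not change the matchings $M_t$. It does not change
the benchmark either, because $\rho>0$ gives $s(\mu)=0$. The bound on
$\bar R(a)$ thus follows as above, with the term $s(\nu_t)$ deleted from $G_t$.

For the explicit bound, take $\varepsilon=0$ in Lemma~\ref{lem:count}. Each
$n_t(e)$ has at most $t$ possible values. So, by \eqref{eq:tail} and a union
bound, step $t$ fails to be $0$-accurate with probability at most
$4NL\,t^{1-\alpha}$. Counting the first step separately and using
$\sum_{t\ge2}t^{1-\alpha}\le1/(\alpha-2)$, we obtain
\[
\bbE K\le1+\frac{4NL}{\alpha-2}+\frac{8NL\sigma^2\alpha\log T}{\Delta^2}.
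\]
Each mistake contributes at most $\rho(aM^*(a))$ to $R^\rho(a)$, and the other
steps contribute nothing.
\end{proof}

\end{document}
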